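# Multi-Armed Bandits With Unlinked Surrogate Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning predictions can lower the regret of a multi-armed bandit even when they are arbitrarily biased. Ji, Pan, Zhu and Lei showed that, with batched rewards, a surrogate of correlation $\rho$ multiplies the leading term of the regret by $1-\rho^2$. Their method needs to know which surrogate belongs to which reward. We ask what a surrogate is worth when each batch arrives as two unlinked lists. In their local regime we determine the optimal regret constant exactly, for both the Gaussian model and a nonparametric model. The constant minimizes, over couplings of the two marginals, the sum of a divergence between pairs of Brownian bridges and the cost of shifting the mean. A correlated surrogate always helps, and always helps strictly less than it would with links. The Gaussian assumption, which is unnecessary with links, becomes decisive without them. On the same Gaussian instance, as $|\rho|\to1$, the optimal regret is of order $1-\rho^2$ if Gaussianity may be assumed and of order $(1-\rho^2)^{1/4}$ if it may not.

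## 1 Introduction

A multi-armed bandit (MAB) learner pays for every observation of an inferior arm. Predictions from a machine learning model cost much less, but their means may say nothing about the ranking of the arms. Ji, Pan, Zhu and Lei [1] showed how to use such *surrogate rewards* anyway. Their MLA-UCB algorithm learns the mean surrogate offline and regresses the online rewards on the online surrogates to remove noise. In their batched model, a pull treats $m$ units and the gaps are of order $m^{-1/2}$. There the leading term of the regret shrinks by the factor $1-\rho^2$, with no Gaussian assumption.

The regression requires the surrogate and the reward of each unit to be stored together. Once units are treated in batches, this link can be lost, as in the following two situations.

- (Anonymous outcomes) A platform predicts the satisfaction of every user in a batch. The ratings come back through an anonymous survey.
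- (Separately held records) One party holds the user features and another records the purchases. Each may release its own values for the batch, but they may not join their tables.

How much of the gain survives? One might expect all of it to survive, because the estimator of [1] uses only sample means and a slope, and the batch means remain correlated. However, the learner must also verify that the surrogate is as good as it appears. With links, one large batch nearly settles this. Without links, a batch of any size carries a bounded amount of information about the dependence, comparable to what it carries about the gap. The optimal regret reflects the cost of learning both.

### 1.1 Main contributions

Let $h=\sqrt m\,\Delta/\sigma$ be the normalized gap of a suboptimal arm whose surrogate and reward have joint law $P$. We show that the optimal number of pulls of this arm in $T$ rounds is $(1+o(1))\log T/J$, where
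$$
J=\inf_Q\Big\{D(P\|Q)+\frac{h^2}{2v(Q)}\Big\}.
$$
Here $Q$ ranges over the laws in the model with the same marginals as $P$, and $v(Q)$ is the fraction of reward variance that the surrogate leaves unexplained under $Q$. The term $D(P\|Q)$ is an explicit divergence between Gaussian processes. Theorem 1 gives a policy that attains this constant however slowly $m$ grows. Theorem 2 gives the matching lower bound.

We then evaluate $J$ on Gaussian instances (Theorems 3 and 4). The table shows the optimal number of pulls divided by $\log T$, for fixed $h$ and $\varepsilon=1-\rho^2\to0$.

| Observation from a batch | Model | Pulls per $\log T$ | Source |
|---|---|---|---|
| Linked pairs | Gaussian or not | $2\varepsilon/h^2$ | [1] |
| Two unlinked lists | Gaussian | $\sim\varepsilon/c(h)$, with $c(h)$ explicit | Theorem 3 |
| Two unlinked lists | Nonparametric | $\asymp\varepsilon^{1/4}/h$ | Theorem 4 |
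| Two batch averages | Gaussian | $\sim2/\log(1/\varepsilon)$ | [1], applied to the averages |
| Rewards only | Gaussian or not | $2/h^2$ | classical |

### 1.2 Related works

The closest work is [1], from which we take the batched model and the local regime. It builds on prediction-powered inference [2] and on bandits with control variates [3]. Later papers study limited control variates [4], best-arm identification with a proxy [5], and Gaussian process bandits with auxiliary observations [6]. All of these obtain their gain from rewards observed together with their own auxiliary values. We know of no earlier regret analysis for unlinked surrogates.

In statistics, an unlinked batch is called a *broken sample* [7, 8]. Bai and Hsing [9] and Jiao, Wu and Xu [10] study testing independence from one broken sample. We use their second-moment formula for the likelihood ratio. The Gaussian limit of that ratio and the description by correlated Brownian bridges also come from this line of work. Estimation of a joint density from many broken samples is treated in [11, 12]. A regret lower bound needs something more, namely convergence of the Kullback–Leibler divergence between two *dependent* broken samples. We obtain it from reverse hypercontractivity [13, 14].

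The change of measure in our lower bound follows [15, 16], in the form given in [17]. Our confidence sets use the standard method of mixtures, applied to a universal test in the spirit of Hoeffding [18].

## 2 Preliminaries

### 2.1 MAB with unlinked surrogate rewards

There are $K$ arms and a known horizon $T$. Arm $k$ has a law $P_{k,T}$ for a pair $(X,R)\in\mathbb R^2$, where $X$ is the surrogate and $R$ is the reward. We write $\mu(Q)$ and $\sigma^2(Q)$ for the mean and variance of $R$ under a law $Q$.

A pull of an arm with law $P$ draws $m$ independent pairs from $P$ and reveals
$$
(X_1,\dots,X_m)\quad\text{and}\quad(R_{\pi(1)},\dots,R_{\pi(m)}),
$$
where $\pi$ is a hidden uniform permutation. We denote the law of this observation by $P^{[m]}$. Before the first round, the learner also receives $mN$ independent offline surrogates for each arm. If $\Delta_k$ is the gap of arm $k$ and $n_k$ is its total number of pulls, the regret is $\mathrm{Reg}_T=m\sum_k\Delta_kn_k$.

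### 2.2 Models and the local regime

The learner knows a model $\mathcal M$ that contains the laws of the arms. We treat two models together.

- The Gaussian model $\mathcal G$ consists of all nonsingular bivariate normal laws.
- The nonparametric model $\mathcal F$ consists of all laws with $0<\sigma^2<\infty$ and $\mathbb E|R-\mu|^3<\kappa\sigma^3$, for a fixed $\kappa\ge2$.

Thus $\mathcal G\subset\mathcal F$. The optimal constant will not depend on $\kappa$. Throughout, $K$ is fixed and $m=m_T\to\infty$ as $T\to\infty$.

**Definition 1 (Local instances).** A *local instance* in $\mathcal M$ is a family $P_{k,T}\in\mathcal M$ such that:

1. each $P_{k,T}$ converges weakly to some $P_k\in\mathcal M$, whose reward variance we denote by $\sigma_k^2$;
2. one arm $k^\star$ is optimal for all large $T$, and $\sqrt m\,\Delta_k/\sigma_k\to h_k\in(0,\infty)$ for every $k\ne k^\star$.

It is a *location instance* if each $P_{k,T}$ is obtained from $P_k$ by adding a constant to the reward.

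## 3 Unlinked-UCB: algorithm and regret analysis

### 3.1 The information in an unlinked batch

Set $\phi_0(x,y)=y$. Let $\phi_1,\phi_2,\dots$ list the tent functions $(1-|x-a|/b)_+$ and $(1-|y-a|/b)_+$ with rational $a$ and rational $b>0$. We call the tents in $x$ *surrogate features*. Each $\phi_j$ involves only one coordinate, so an unlinked batch determines the sequence
$$
W(Q)=\Big(\frac1{\sqrt m}\sum_{i=1}^m\big(\phi_j(X_i,R_i)-\mathbb E_Q\phi_j\big)\Big)_{j\ge0}
$$
for every candidate law $Q$. Under $Q$, this sequence converges in law to the centered Gaussian measure $\Gamma_Q$ with covariances $\mathrm{Cov}_Q(\phi_i,\phi_j)$. One can view $\Gamma_Q$ as the joint law of the two Brownian bridges attached to the two lists.

For laws $P$ and $Q$ with the same marginals, define
$$
D(P\|Q)=\mathrm{KL}(\Gamma_P\|\Gamma_Q),\qquad v(Q)=\frac{\mathbb E_Q\mathrm{Var}_Q(R\mid X)}{\sigma^2(Q)}.
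$$
The regret is governed by
$$
J_{\mathcal M}(P,h)=\inf\Big\{D(P\|Q)+\frac{h^2}{2v(Q)}\ :\ Q\in\mathcal M\text{ has the marginals of }P\Big\}.\tag{1}
$$
Since $v\le1$, we always have $J_{\mathcal M}(P,h)\ge h^2/2$.

The divergence $D$ has a closed form. The *operator* of $Q$ is the map $g\mapsto\mathbb E_Q[g(R)\mid X]$ between the spaces of centered square-integrable functions of $R$ and of $X$. We call $Q$ *regular* if its operator is Hilbert–Schmidt with norm below one. Equivalently, $Q$ has finite $\chi^2$-divergence from the product of its marginals and has maximal correlation below one. Every law in $\mathcal G$ is regular, because its operator multiplies the $j$th Hermite polynomial by $\rho^j$.

**Proposition 1.** *Let $P$ be regular with operator $A$, and let $Q$ have the same marginals and operator $B$. Then $D(P\|Q)$ is finite if and only if $Q$ is regular, and in that case*
$$
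D(P\|Q)=\frac12\log\frac{\det(\mathrm{Id}-B^*B)}{\det(\mathrm{Id}-A^*A)}+\mathrm{tr}\big[(\mathrm{Id}-B^*B)^{-1}B^*(B-A)\big].\tag{2}
$$

The scalar case of (2) is the divergence between standard bivariate normal laws with correlations $a$ and $b$:
$$
d(a,b)=\frac12\log\frac{1-b^2}{1-a^2}+\frac{b(b-a)}{1-b^2}.
$$

The central limit theorem shows only that a large batch carries *at least* $D(P\|Q)$ nats against $Q$, up to $o(1)$. The next result shows that it carries no more, once $Q$ is slightly smoothed. For $\zeta\in(0,1)$, let $Q^\zeta$ be obtained from $Q$ by perturbing the two coordinates independently. In the model $\mathcal F$, a coordinate is kept with probability $\zeta$ and is otherwise redrawn from its marginal. In the model $\mathcal G$, it takes an Ornstein–Uhlenbeck step with correlation $\zeta$. Both operations preserve the marginals and the model.

**Proposition 2.** *Let $P,Q\in\mathcal M$ be regular with the same marginals. For every $\zeta\in(0,1)$,*
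$$
\lim_{m\to\infty}\mathrm{KL}\big(P^{[m]}\,\|\,(Q^\zeta)^{[m]}\big)=D(P\|Q^\zeta).
$$
*Moreover, $D(P\|Q^\zeta)\to D(P\|Q)$ and $v(Q^\zeta)\to v(Q)$ as $\zeta\uparrow1$.*

### 3.2 Unlinked-UCB algorithm

Formula (1) suggests testing the mean and the dependence jointly. We therefore keep a confidence set of joint laws for each arm.

Let $\varsigma(u)=1/(1+e^{-u})$. Let $f_1,f_2,\dots$ list the polynomials with rational coefficients in finitely many of the variables $\varsigma(w_0),\varsigma(w_1),\dots$. Write $W_{k,s}(Q)$ for the statistic $W(Q)$ of the $s$th batch of arm $k$, and set
$$
M_{k,n}(Q)=\sum_{i=1}^T2^{-i}\prod_{s=1}^n\frac{\exp f_i(W_{k,s}(Q))}{\mathbb E_Q\exp f_i(W(Q))}.
$$
Let $\bar\phi^{\,\mathrm{off}}_{k,j}$ be the offline average of a surrogate feature $\phi_j$ for arm $k$. The confidence set $\mathcal C_{k,n}$ consists of all $Q\in\mathcal M$ such that $M_{k,n}(Q)<T$ and
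$$
\big|\mathbb E_Q\phi_j-\bar\phi^{\,\mathrm{off}}_{k,j}\big|<\tau_j:=\sqrt{\frac{\log(2^{j+1}T)}{2mN}}\quad\text{for all surrogate features with }j\le T.\tag{3}
$$

> **Algorithm 1: Unlinked-UCB.** In each round $t=1,\dots,T$:
> 1. For each arm $k$, pulled $n$ times so far, compute $U_{k,n}=\sup\{\mu(Q):Q\in\mathcal C_{k,n}\}$, with $\sup\emptyset=-\infty$.
> 2. Pull an arm with the largest index.

The set $\mathcal C_{k,n}$ is open in $\mathcal M$ for the Wasserstein-1 metric. The supremum may thus be taken over a fixed countable dense set, so the index is measurable. Coverage holds for every batch size.

**Proposition 3.** *With probability at least $1-2/T$, we have $P_{k,T}\in\mathcal C_{k,n}$ for all $n\ge0$.*

### 3.3 Regret analysis

**Theorem 1.** *Let $\mathcal M\in\{\mathcal G,\mathcal F\}$. Suppose that $m\to\infty$, at any rate, and that $N/\log T\to\infty$. On every local instance in $\mathcal M$, Algorithm 1 satisfies*
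$$
\limsup_{T\to\infty}\frac{\mathbb E[n_k]}{\log T}\le\frac1{J_{\mathcal M}(P_k,h_k)}\qquad(k\ne k^\star).
$$
*Consequently,*
$$
\mathbb E[\mathrm{Reg}_T]\le\sum_{k\ne k^\star}\Big(\frac{h_k^2}{2J_{\mathcal M}(P_k,h_k)}+o(1)\Big)\frac{2\sigma_k^2\log T}{\Delta_k}.
$$

The factor $h^2/(2J)$ takes the place of the factor $1-\rho^2$ in [1, Theorem 3]. The next result compares it with the natural benchmarks. Note that $v(P)=1-\rho^2$ when $P$ is Gaussian.

**Proposition 4.** *Let $P\in\mathcal M$ be regular with $v(P)<1$, and let $a_j$ be the singular values of its operator. For every $h>0$,*
$$
\max\Big\{\frac{h^2}2,\ \frac12\log\Big(1+\frac{h^2}{v(P)}\Big)\Big\}<J_{\mathcal M}(P,h)<\frac{h^2}{2v(P)},
$$
$$
J_{\mathcal M}(P,h)\le\frac{h^2}2-\frac12\sum_j\log(1-a_j^2).
$$

This has three consequences.

1. The regret factor lies strictly between $v(P)$ and $1$. Unlinking removes part of the gain, but never all of it.
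2. The factor tends to $v(P)$ as $h\to0$ and to $1$ as $h\to\infty$. Links are unnecessary for very small gaps. For large gaps, they account for nearly all of the gain.
3. On a Gaussian instance, one could run MLA-UCB on the two batch averages. Its constant is $\frac12\log(1+h^2/(1-\rho^2))$, by [1, Corollary 1 and Theorem 2]. This is strictly suboptimal. For large $h$ it is even worse than using the individual rewards and discarding the surrogates.

We now show that the constant in Theorem 1 cannot be improved.

**Definition 2 (Uniformly good policies).** A sequence of policies, one for each horizon, is *uniformly good on $\mathcal M$* if $\mathbb E[n_k]=o(T^a)$ for every local instance in $\mathcal M$, every $k\ne k^\star$ and every $a>0$.

Algorithm 1 is uniformly good under the conditions of Theorem 1.

**Theorem 2.** *Let $\mathcal M\in\{\mathcal G,\mathcal F\}$, let $m\to\infty$, and let $N$ be arbitrary. Consider a location instance in $\mathcal M$ and an arm $k\ne k^\star$ with $P_k$ regular. Every uniformly good sequence of policies satisfies*
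$$
\liminf_{T\to\infty}\frac{\mathbb E[n_k]}{\log T}\ge\frac1{J_{\mathcal M}(P_k,h_k)}.
$$
*This remains true if the learner is told the marginal laws of the surrogates.*

As an example, suppose that the surrogate and the reward are both binary, as in the language-model study of [1]. The operators are then scalars, and $J_{\mathcal F}=d(\rho,r)+h^2/(2(1-r^2))$. Differentiation shows that $r$ is the unique real root of $(r-\rho)(1+r^2)+h^2r=0$, which lies between $0$ and $\rho$.

## 4 Accurate surrogates with and without a Gaussian assumption

In this section $P$ is Gaussian with correlation $\rho$, where $0<|\rho|<1$, and $\varepsilon=1-\rho^2$. Only the model available to the learner changes.

### 4.1 The Gaussian model

**Theorem 3.** *For every $h>0$,*
$$
J_{\mathcal G}(P,h)=\min_{0\le r\le|\rho|}\Big\{\frac{h^2}{2(1-r^2)}+\sum_{j\ge1}d(|\rho|^j,r^j)\Big\}.\tag{4}
$$
*Let $\psi$ be the digamma function and $\gamma$ Euler's constant. As $|\rho|\to1$,*
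$$
\varepsilon J_{\mathcal G}(P,h)\to c(h):=\frac{\pi^2}{12}+\min_{0\le w\le1}w\Big\{\frac{h^2}2-\frac{\pi^2}{12}+\gamma+\psi\Big(\frac{1+w}2\Big)\Big\}>0.
$$
*Furthermore, $c(h)=\pi^2/12$ if and only if $h^2\ge\pi^2/6+4\log2$.*

The $j$th term of the series is the information in the $j$th Hermite moments of the two lists. The terms with $j\ge2$ do not involve the gap. They serve to verify the correlation, and they raise $J$ from order $\log(1/\varepsilon)$ to order $1/\varepsilon$. Above the threshold on $h$, verification is the only cost to first order in $\varepsilon$. The number of pulls is then $(12/\pi^2)\,\varepsilon\log T$, whatever the gap.

### 4.2 The nonparametric model

**Theorem 4.** *There is a universal constant $C$ such that, for all $h>0$ and $0<|\rho|<1$,*
$$
C^{-1}\Psi\le J_{\mathcal F}(P,h)\le C\,\Psi,\qquad\Psi=\log\Big(1+\frac{h^2}{\varepsilon}\Big)+\Big\lfloor\frac h{\varepsilon^{1/4}}\Big\rfloor+h^2.
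$$
*In particular, $J_{\mathcal F}(P,h)\asymp h\,\varepsilon^{-1/4}$ as $\varepsilon\to0$ with $h$ fixed.*

The exponent has a simple explanation. Under $P$, the histograms of the two lists fluctuate together down to bins of width about $\sqrt\varepsilon$. Consider an alternative in which the surrogate fails completely on a narrow range of values, of mass $\ell$, and is accurate elsewhere. Its unexplained variance is of order $\ell$, but only about $\ell/\sqrt\varepsilon$ bins reveal the failure. The cost in (1) is roughly $\ell/\sqrt\varepsilon+h^2/\ell$, which is smallest at $\ell=h\varepsilon^{1/4}$. The proof constructs this alternative and shows that no coupling does better by more than a constant factor.

## 5 Conclusion

We have determined the optimal regret for batched bandits whose surrogates and rewards cannot be matched. The loss from unlinking is the cost of verifying the quality of the surrogate. In the Gaussian model, this cost preserves the order $1-\rho^2$. In the nonparametric model, it changes the order to $(1-\rho^2)^{1/4}$.

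The results are asymptotic, and the lower bound assumes regularity. Algorithm 1 shows that the constant is attainable, but we do not claim that its index can be computed efficiently. An efficient optimal policy and the exact constant in the fourth-root law remain open.

## Appendix A. Proof

### A.1 Analysis of the information in a batch

We use three known results.

**(F1) Feldman–Hájek theorem [19].** Two Gaussian measures are either equivalent or singular. If a centered Gaussian process on a Hilbert space is equivalent in law to the isonormal process, then its covariance operator is invertible and differs from the identity by a Hilbert–Schmidt operator.

**(F2) Second moment of a broken sample [9, Theorem 1; 10, Theorem 1 and Remark 1].** Let $Q$ be regular with singular values $b_j$, and let $Q_0$ be the product of its marginals. Then $L_m^Q=dQ^{[m]}/dQ_0^{[m]}$ has a finite second moment under $Q_0^{[m]}$, which tends to $\prod_j(1-b_j^2)^{-1}$ as $m\to\infty$.

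**(F3) Reverse hypercontractivity [13; 14, Corollary 1.11].** Let $\mathsf S_\zeta$ apply either perturbation of Section 3.1 independently to all coordinates of a product probability space, which is Gaussian in the Ornstein–Uhlenbeck case. If $q<0<p<1$ and $\zeta\le(1-p)/(1-q)$, then $\|\mathsf S_\zeta f\|_q\ge\|f\|_p$ for every integrable $f\ge0$.

The redrawing case of (F3) is stated in [14] for positive functions on finite spaces. To extend it, condition $f$ on increasing finite product partitions, add a vanishing constant, and apply martingale convergence and Fatou's lemma. This works because such conditioning commutes with $\mathsf S_\zeta$.

Fix the two marginals, and write $\Gamma_0=\Gamma_{Q_0}$. The tent functions span a dense subspace of each marginal $L^2$ space. The coordinates under $\Gamma_Q$ therefore extend to two isonormal processes $G_X(e)$ and $G_R(g)$, indexed by the centered square-integrable functions of $X$ and of $R$. The extension does not depend on $Q$, and the cross-covariance is $\langle e,Bg\rangle$. Thus $D(P\|Q)$ is the divergence between two laws of $(G_X,G_R)$. In particular, $D$ and $J$ are unchanged by invertible affine maps of either coordinate.

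**Proof of Proposition 1.** Let $Q$ be regular, with singular value decomposition $Bg_j=b_je_j$. Under $\Gamma_Q$, the pairs $(\xi_j,\eta_j)=(G_X(e_j),G_R(g_j))$ are independent standard bivariate normal vectors with correlations $b_j$. The remaining coordinates in completed orthonormal bases are independent standard normal variables. Hence $\Gamma_Q$ has a density $\Lambda_Q$ with respect to $\Gamma_0$, and
$$
\log\Lambda_Q=\sum_j\Big\{-\frac12\log(1-b_j^2)+\frac{2b_j\xi_j\eta_j-b_j^2(\xi_j^2+\eta_j^2)}{2(1-b_j^2)}\Big\},\qquad\int\Lambda_Q^2\,d\Gamma_0=\prod_j\frac1{1-b_j^2}.\tag{5}
$$
Indeed, the partial products form an $L^2$-bounded martingale. Under $\Gamma_0$, the terms of the series are independent, with means and variances $O(b_j^2)$. So the series converges in $L^2(\Gamma_0)$, and $\Lambda_Q>0$ almost surely.

Since $\Lambda_P\in L^2(\Gamma_0)$, we may integrate the series for $\log\Lambda_P$ and $\log\Lambda_Q$ term by term under $\Gamma_P$. With $a_j$ the singular values of $A$, this gives
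$$
D(P\|Q)=\frac12\sum_j\log\frac{1-b_j^2}{1-a_j^2}+\sum_j\frac{b_j\,(b_j-\langle e_j,Ag_j\rangle)}{1-b_j^2},\tag{6}
$$
which is (2).

Conversely, suppose that $D(P\|Q)<\infty$. By (F1), $\Gamma_Q$ is equivalent to $\Gamma_P$, and hence to $\Gamma_0$. Its covariance operator is $\begin{pmatrix}\mathrm{Id}&B\\B^*&\mathrm{Id}\end{pmatrix}$. By (F1) again, $B$ is Hilbert–Schmidt and $1$ is not a singular value of $B$. Since $\|B\|\le1$, the law $Q$ is regular. ∎

**Proof of Proposition 2.** Write $\mathbb E_0$ for expectation under the product measure $Q_0^{[m]}$. The statistic $W=W(Q)$ is the same for all laws with the given marginals.

*Step 1: joint convergence of the likelihood ratios.* Let $Q'$ be any regular law with these marginals. Let $F$ be a bounded continuous function of finitely many coordinates. By (F2), (5) and the central limit theorem under $Q'$ and under $Q_0$,
$$
\mathbb E_0\big(L_m^{Q'}-F(W)\big)^2=\mathbb E_0(L_m^{Q'})^2-2\,\mathbb E_{Q'}F(W)+\mathbb E_0F(W)^2\longrightarrow\int(\Lambda_{Q'}-F)^2\,d\Gamma_0.
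$$
Such functions $F$ are dense in $L^2(\Gamma_0)$. Applying this to $Q'=P$ and to $Q'=Q^\zeta$, we find that $(L_m^P,L_m^{Q^\zeta})$ converges in law to $(\Lambda_P,\Lambda_{Q^\zeta})$.

*Step 2: a negative moment.* The perturbation is reversible and commutes with shuffling, so $L_m^{Q^\zeta}=\mathsf S_\zeta L_m^Q$. Put $\alpha=(1-\zeta)/(1+\zeta)$ and apply (F3) with $p=-q=\alpha$. This gives
$$
\mathbb E_0\big(L_m^{Q^\zeta}\big)^{-\alpha}\le\frac1{\mathbb E_0(L_m^Q)^\alpha}\le\big(\mathbb E_0(L_m^Q)^2\big)^{1-\alpha}.
$$
The second inequality follows from Hölder's inequality and $\mathbb E_0L_m^Q=1$. By (F2), the right side is bounded in $m$.

*Step 3: uniform integrability.* By Step 2 and (F2), $\log L_m^{Q^\zeta}$ is bounded in $L^6$ and $L_m^P$ is bounded in $L^2$. Hence $L_m^P\log(L_m^P/L_m^{Q^\zeta})$ is bounded in $L^{3/2}$. By Step 1, its expectation converges to $D(P\|Q^\zeta)$. This proves the first claim.

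Finally, smoothing keeps the singular functions. It replaces $b_j$ by $\zeta^2b_j$ in the model $\mathcal F$ and by $\zeta^{2j}b_j$ in the model $\mathcal G$. Dominated convergence in (6) gives $D(P\|Q^\zeta)\to D(P\|Q)$. In both models,
$$
v(Q^\zeta)=1-\zeta^4\,(1-v(Q)),\tag{7}
$$
which tends to $v(Q)$. ∎

**Proof of Proposition 4.** Standardize $R$. Put $\eta=\sqrt{1-v(P)}\in(0,1)$ and $e(X)=\mathbb E_P[R\mid X]/\eta$.

Under $\Gamma_Q$, the pair $(G_X(e),G_R(R))$ is standard bivariate normal with correlation $r=\mathbb E_Q[e(X)R]$. Under $\Gamma_P$, its correlation is $\eta$. Also $v(Q)\le1-r^2$. By data processing,
$$
J_{\mathcal M}(P,h)\ge\min_{|r|<1}\Big\{d(\eta,r)+\frac{h^2}{2(1-r^2)}\Big\}.
$$
The minimum is attained. It exceeds $h^2/2$, since equality would force $r=0=\eta$.

The expression in braces equals $\mathrm{KL}(\mathcal N(0,\Sigma_\eta)\|\mathcal N(u,\Sigma_r))$, where $u=(0,h)^\top$ and $\Sigma_r$ is the correlation matrix with off-diagonal entry $r$. Over all covariance matrices in the second argument, the unique minimizer is $\Sigma_\eta+uu^\top$. The minimum value is $\frac12\log(1+h^2/v(P))$, as computed in the lower bound of [1]. This minimizer is not a correlation matrix, so the second lower bound is also strict.

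For the first upper bound, take $Q=P^\zeta$. We have $d(a,b)\le C_P(a-b)^2$ for $|a|,|b|\le\|A\|$, so (6) gives $D(P\|P^\zeta)=O((1-\zeta)^2)$. By (7), the term $h^2/(2v(P^\zeta))$ decreases at first order in $1-\zeta$. Hence $J_{\mathcal M}(P,h)<h^2/(2v(P))$. For the second upper bound, take $Q=Q_0$. ∎

### A.2 Proof of regret upper bound

**Proof of Proposition 3.** By Hoeffding's inequality, $P_{k,T}$ violates (3) with probability at most $\sum_{j\ge1}2^{-j}/T=1/T$. The process $M_{k,n}(P_{k,T})$ is a nonnegative martingale that starts below one. By Ville's inequality, it reaches $T$ with probability at most $1/T$. ∎

**Lemma 1.** *Let $Q_l\in\mathcal F$ converge weakly to a law $Q$ under which $R$ is not constant, and let the batch sizes tend to infinity. Then the law of $W(Q_l)$ under $Q_l$ converges to $\Gamma_Q$.*

*Proof.* The standardized rewards have bounded third absolute moments, so all their subsequential limits have variance one. By the convergence of types theorem, $\mu(Q_l)$ and $\sigma(Q_l)$ are bounded. Hence $\mathbb E_{Q_l}|R|^3$ is bounded. The covariances of the features therefore converge, and Lyapunov's theorem applies to each finite set of coordinates. ∎

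The next lemma shows that finitely many of the tests $f_i$ suffice against all laws with a high mean.

**Lemma 2.** *Assume the conditions of Theorem 1. Let $P_T\in\mathcal M$ converge weakly to $P\in\mathcal M$, let $h_T\to h>0$, and let $c<J_{\mathcal M}(P,h)$. Let $\mathcal A_T$ be the set of $Q\in\mathcal M$ such that*

- *$\sqrt m\,(\mu(Q)-\mu(P_T))\ge h_T\,\sigma(P)$, and*
- *$|\mathbb E_Q\phi_j-\mathbb E_{P_T}\phi_j|\le2\tau_j$ for all surrogate features with $j\le T$.*

*Then there is an integer $i_0$ such that, for all large $T$ and all $Q\in\mathcal A_T$,*
$$
\max_{i\le i_0}\Big\{\mathbb E_{P_T}f_i(W(Q))-\log\mathbb E_Qe^{f_i(W(Q))}\Big\}>c.
$$

*Proof.* Suppose not. Then there are $T_l\to\infty$ and $Q_l\in\mathcal A_{T_l}$ for which the expression in braces is at most $c$ for all $i\le l$.

We work in the compact metrizable space $\Omega=[-\infty,\infty]^{\mathbb N}$. Pass to a subsequence along which
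$$
u^{(l)}=\sqrt m\,\big(\mathbb E_{Q_l}\phi_j-\mathbb E_{P_{T_l}}\phi_j\big)_{j\ge0}
$$
converges to some $u\in\Omega$, and the law of $W(Q_l)$ under $Q_l$ converges to some law $\Gamma'$ on $\Omega$. By Lemma 1, under $P_{T_l}$ the statistic $W(Q_l)=W(P_{T_l})-u^{(l)}$ converges in law to $G-u$, where $G\sim\Gamma_P$.

The $f_i$ are dense in $C(\Omega)$ by the Stone–Weierstrass theorem. The Donsker–Varadhan formula therefore gives
$$
\mathrm{KL}\big(\mathrm{Law}(G-u)\,\|\,\Gamma'\big)\le c.\tag{8}
$$

We next identify $\Gamma'$. For $j\ge1$, the $j$th coordinate of $W(Q_l)$ has second moment at most one under $Q_l$, so it is finite $\Gamma'$-almost surely. By (8), $u_j$ is finite. Since $m\to\infty$, it follows that $\mathbb E_{Q_l}\phi_j\to\mathbb E_P\phi_j$ for all $j\ge1$.

The tents span a dense subspace of $C_0(\mathbb R)$, so the marginals of $Q_l$ converge weakly to those of $P$. Along a further subsequence, $Q_l$ converges to a law $Q$ with the marginals of $P$. Lemma 1 gives $\Gamma'=\Gamma_Q$.

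Now (8) shows that $u_0$ is finite as well. The definition of $\mathcal A_T$ gives $u_0\ge h\sigma(P)$. It also gives $u_j=0$ for every surrogate feature, because $\sqrt m\,\tau_j\to0$.

Restrict (8) to finitely many coordinates, and let $\Sigma_P,\Sigma_Q$ be the covariance matrices. The restricted vector $u$ must lie in the range of $\Sigma_Q$, and
$$
\mathrm{KL}\big(\mathcal N(0,\Sigma_P)\|\mathcal N(0,\Sigma_Q)\big)+\tfrac12u^\top\Sigma_Q^+u\le c.
$$
If $g$ is a linear combination of the retained surrogate features, the Cauchy–Schwarz inequality gives
$$
u_0^2\le\mathrm{Var}_Q(R-g(X))\cdot u^\top\Sigma_Q^+u.
$$
Let the number of coordinates grow, and then let $g$ approach $\mathbb E_Q[R\mid X]$ in $L^2$. We obtain
$$
D(P\|Q)+\frac{h^2}{2v(Q)}\le c.
$$

It remains to check that $Q\in\mathcal M$. Membership in $\mathcal F$ depends only on the reward marginal. In the model $\mathcal G$, the limit $Q$ is normal, and it is nonsingular because $v(Q)>0$. The last display therefore contradicts $c<J_{\mathcal M}(P,h)$. ∎

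**Proof of Theorem 1.** Fix $k\ne k^\star$ and $0<c'<c<J_{\mathcal M}(P_k,h_k)$. Apply Lemma 2 with $P_T=P_{k,T}$ and $h_T=\sqrt m\,(\Delta_k-1/m)/\sigma_k$. Define
$$
Z_n=\max_{i\le i_0}\,\sup_{Q\in\mathcal M}\Big|\frac1n\sum_{s=1}^nf_i(W_{k,s}(Q))-\mathbb E_{P_T}f_i(W(Q))\Big|.
$$
Changing $Q$ only translates $W(Q)$. Every translate of a monomial in the $\varsigma(w_j)$ is a product of distribution functions, and hence a mixture of indicators of orthants. So $Z_n$ is at most a constant times the largest deviation of an empirical measure over the orthants of a fixed finite dimension. By the Vapnik–Chervonenkis inequality,
$$
\mathbb P(Z_n>c-c')\le C_1e^{-n/C_1},
$$
where $C_1$ does not depend on $n$ or $T$.

Let $\mathcal E$ be the event that $P_{k,T}$ satisfies (3) and that $U_{k^\star,n}$ is at least the optimal mean for all $n$. By Proposition 3 and its proof, $\mathbb P(\mathcal E^c)\le3/T$.

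Suppose that $\mathcal E$ holds and that arm $k$ is pulled after $n$ earlier pulls. Then $U_{k,n}$ is at least the optimal mean. So $\mathcal C_{k,n}$ contains a law $Q$ whose mean is at least the optimal mean minus $1/m$. This law belongs to $\mathcal A_T$. If $Z_n\le c-c'$ and $T$ is large, Lemma 2 gives
$$
T>M_{k,n}(Q)\ge2^{-i_0}e^{nc'}.
$$
Summing over $n$, we conclude that
$$
\mathbb E[n_k]\le1+\frac{\log T+i_0\log2}{c'}+\sum_{n\ge1}C_1e^{-n/C_1}+3.
$$
Divide by $\log T$, let $T\to\infty$, and let $c'\uparrow J_{\mathcal M}(P_k,h_k)$. The regret bound follows from $m\Delta_k\sim h_k^2\sigma_k^2/\Delta_k$. ∎

### A.3 Proof of regret lower bound

**Proof of Theorem 2.** Write $P=P_k$, $h=h_k$ and $J=J_{\mathcal M}(P,h)$. Then $J$ is finite, because $v(P)>0$. Fix $\delta>0$. We construct an alternative in coordinates where $R$ has mean zero and variance one under $P$.

*Step 1: change the coupling.* By Propositions 1 and 2, there is a smoothed law $Q\in\mathcal M$ with the marginals of $P$ such that
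$$
\mathrm{KL}(P^{[m]}\|Q^{[m]})\to D(P\|Q),\qquad D(P\|Q)+\frac{h^2}{2v(Q)}<J+\delta.
$$
Choose $t>h/v(Q)$ with $D(P\|Q)+t^2v(Q)/2<J+\delta$. In the model $\mathcal G$, let $g(y)=y$. In the model $\mathcal F$, let $g(y)$ be $y$ clipped to a large bounded interval. If the interval is large enough, then in both cases
$$
t\,\mathbb E_Q\mathrm{Cov}_Q(R,g(R)\mid X)>h,\qquad D(P\|Q)+\frac{t^2}2\,\mathbb E_Q\mathrm{Var}_Q(g(R)\mid X)<J+\delta.\tag{9}
$$

*Step 2: raise the mean.* Put $\theta=t/\sqrt m$ and define $Q_m$ by
$$
\frac{dQ_m}{dQ}(x,y)=\frac{e^{\theta g(y)}}{z(x)},\qquad z(x)=\mathbb E_Q\big[e^{\theta g(R)}\mid X=x\big].
$$
The surrogate marginal is unchanged, and $Q_m$ converges weakly to $Q$. In the model $\mathcal G$, the tilt only shifts the reward, so $Q_m\in\mathcal G$. In the model $\mathcal F$, the density tends to one uniformly, so $Q_m\in\mathcal F$ for large $m$. Expanding in $\theta$ and using (9),
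$$
\sqrt m\,\mu(Q_m)\to t\,\mathbb E_Q\mathrm{Cov}_Q(R,g(R)\mid X)>h.
$$

The density $dQ_m/dQ$ is a function of $x$ times a function of $y$. Its product over a batch therefore does not depend on the pairing, and it equals $dQ_m^{[m]}/dQ^{[m]}$. Since $P$ and $Q$ have the same marginals,
$$
\mathrm{KL}(P^{[m]}\|Q_m^{[m]})=\mathrm{KL}(P^{[m]}\|Q^{[m]})+m\,\mathbb E_Q\big[\log z(X)-\theta g(R)\big].
$$
The last term tends to $\frac{t^2}2\mathbb E_Q\mathrm{Var}_Q(g(R)\mid X)$. By (9), the left side is below $J+\delta$ for large $m$.

*Step 3: change of measure.* Take the affine map that sends the standardized $P$ to $P_{k,T}$, apply it to $Q_m$, and give the resulting law to arm $k$. This produces a local instance in $\mathcal M$ whose optimal arm is $k$. Write $\mathbb E'$ for expectation under it.

All surrogate marginals are the same in the two instances, so the offline data have the same law. The chain rule and data processing [17] give
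$$
(J+\delta)\,\mathbb E[n_k]\ge\mathrm{kl}(p,q)\ge(1-p)\log\frac1{1-q}-\log2,
$$
where $p=\mathbb E[n_k]/T$, $q=\mathbb E'[n_k]/T$, and $\mathrm{kl}$ is the Bernoulli divergence. Uniform goodness gives $p\to0$ and $1-q=o(T^{a-1})$ for every $a>0$. The right side is thus at least $(1-o(1))\log T$. Letting $\delta\to0$ completes the proof. ∎

### A.4 Proof of the results for accurate surrogates

Throughout this section, both marginals are standard normal. By changing the sign of $X$, we may assume that $\rho>0$.

**Proof of Theorem 3.** A law $Q\in\mathcal G$ with these marginals is determined by its correlation $r$, and $v(Q)=1-r^2$. Both operators are diagonal in the Hermite basis, so (2) gives $D(P\|Q)=\sum_jd(\rho^j,r^j)$. Replacing $r$ by $|r|$ does not increase the objective, and any $r>\rho$ is worse than $r=\rho$. This proves (4).

Write $\rho=e^{-\alpha/2}$, $r=e^{-\beta/2}$ and $w=\alpha/\beta\in[0,1]$, where $w=0$ corresponds to $r=0$. Then $\varepsilon\sim\alpha$ as $\rho\to1$. For $w>0$, the objective in (4) multiplied by $\alpha$ equals
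$$
\frac{\alpha h^2}{2(1-e^{-\beta})}+H(\alpha)-wH(\beta)+w\,\beta\sum_{j\ge1}g_w(j\beta),\tag{10}
$$
where
$$
H(\beta)=-\frac\beta2\sum_{j\ge1}\log(1-e^{-j\beta}),\qquad g_w(u)=\frac{e^{-u}-e^{-(1+w)u/2}}{1-e^{-u}}.
$$
For $w=0$, the last two terms of (10) are absent. We treat the terms in turn.

- Since $1/\beta\le1/(1-e^{-\beta})\le1+1/\beta$, the first term is $h^2w/2+O(\alpha)$, uniformly in $w$.
- $H(\beta)$ is a lower Riemann sum for $-\frac12\int_0^\infty\log(1-e^{-u})\,du=\pi^2/12$. It is bounded, and it tends to $\pi^2/12$ as $\beta\to0$.
- The function $g_w(u)$ extends continuously to $[0,1]\times[0,\infty)$ and satisfies $|g_w(u)|\le e^{-u/2}$. So $\beta\sum_jg_w(j\beta)$ is bounded. As $\beta\to0$, it converges uniformly in $w$ to $\int_0^\infty g_w(u)\,du$, which equals $\gamma+\psi((1+w)/2)$ by Gauss's formula.

We use these limits when $\beta\le\sqrt\alpha$. When $\beta>\sqrt\alpha$, we have $w<\sqrt\alpha$, and boundedness suffices. Hence (10) converges uniformly on $[0,1]$ to
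$$
F(w)=\frac{\pi^2}{12}+w\Big\{\frac{h^2}2-\frac{\pi^2}{12}+\gamma+\psi\Big(\frac{1+w}2\Big)\Big\},
$$
and the minima converge.

Since $d\ge0$, we have $F(w)\ge h^2w/2$. Also $F$ is continuous and $F(0)>0$, so $c(h)>0$. The expression in braces increases in $w$ and equals $h^2/2-\pi^2/12-2\log2$ at $w=0$. Thus $\min F=\pi^2/12$ exactly when this value is nonnegative. ∎

The lower bound on $J_{\mathcal F}$ rests on the following inequality, which holds for every coupling.

**Lemma 3.** *If $Q$ has standard normal marginals, then*
$$
\mathbb E_Q(X-R)^2\le512\sqrt\varepsilon\,\Big(D(P\|Q)+\frac14\Big).
$$

*Proof.* Assume that $D=D(P\|Q)$ is finite. Let $c_Q(t)=Q(X>t\ge R)$. Because the marginals agree, this also equals $Q(R>t\ge X)$. Differentiating a Gaussian orthant probability in the correlation gives
$$
c_P(t)=\int_\rho^1\frac{e^{-t^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr\le\frac{\arccos\rho}{2\pi}\,e^{-t^2/2}\le p(t):=\frac{\sqrt\varepsilon}4\,e^{-t^2/2}.
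$$

Fix $t\ge0$ and put $n=\lfloor c_Q(t)/(32p(t))\rfloor$. We claim that $n\le4D$, and may assume that $n\ge1$. Since $X$ has no atoms, there are disjoint intervals $I_1,\dots,I_n\subset(t,\infty)$ with
$$
Q(X\in I_a,\ R\le t)=32\,p(t)\qquad(a=1,\dots,n).
$$
For $f=\sum_az_a\mathbf 1_{I_a}$, these disjoint events give
$$
\mathbb E_Q(f(X)-f(R))^2\ge32\,p(t)\sum_az_a^2.
$$
Under $P$, each endpoint of $I_a$ separates $X$ from $R$ with probability at most $2p(t)$. Hence
$$
\mathbb E_P(f(X)-f(R))^2\le2\sum_az_a^2\,P(\text{exactly one of }X,R\text{ lies in }I_a)\le8\,p(t)\sum_az_a^2.
$$

Consider the Gaussian vector with coordinates $G_X(\mathbf 1_{I_a})-G_R(\mathbf 1_{I_a})$, where the indicators are centered. The last two displays show that its covariance matrices under $\Gamma_P$ and $\Gamma_Q$ satisfy $\Sigma_P\preceq\Sigma_Q/4$, with $\Sigma_Q$ invertible. Let $\lambda_a\le1/4$ be the eigenvalues of $\Sigma_Q^{-1}\Sigma_P$. By data processing,
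$$
D\ge\frac12\sum_{a=1}^n(\lambda_a-1-\log\lambda_a)\ge\frac n2\Big(\log4-\frac34\Big)\ge\frac n4.
$$
This proves the claim. It follows that
$$
c_Q(t)\le8(4D+1)\sqrt\varepsilon\,e^{-t^2/2}.
$$
Applying the same argument to $(-X,-R)$ extends this bound to $t<0$.

Finally, $(X-R)^2$ is the area of the set of pairs $(s,t)$ with both entries between $X$ and $R$. Therefore
$$
\mathbb E_Q(X-R)^2\le\iint2\min\{c_Q(s),c_Q(t)\}\,ds\,dt\le16(4D+1)\sqrt\varepsilon\iint e^{-\max(s^2,t^2)/2}\,ds\,dt.
$$
The last integral equals $8$. ∎

In the rest of this section, $C$ denotes a universal constant that may change from line to line.

**Lemma 4.** *For each $\ell\in(0,1]$, there is a law $Q$ with standard normal marginals such that*
$$
v(Q)\ge\ell/C,\qquad D(P\|Q)\le C\log(1+\ell/\varepsilon)+C\ell/\sqrt\varepsilon.
$$

*Proof.* Let $S=\{x:1\le|x|\le1+\ell\}$. Draw a pair from $P$. If its surrogate lies in $S$, multiply the surrogate by an independent uniform sign. Let $Q$ be the resulting law. The marginals are unchanged, and $\mathbb E_Q[R\mid X]=\rho X\mathbf 1\{X\notin S\}$. Hence
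$$
v(Q)\ge\mathbb E[X^2\mathbf 1\{X\in S\}]\ge\ell/C.
$$

Let $\Pi$ be the orthogonal projection onto the space $V$ of odd functions supported on $S$. The operator of $Q$ is $B=(\mathrm{Id}-\Pi)A$, where $A$ is self-adjoint. So $Q$ is regular, $B^*(B-A)=0$, and $B^*B=A^2-A\Pi A$. Formula (2) becomes
$$
D(P\|Q)=\frac12\log\det\big(\mathrm{Id}+\Pi A^2(\mathrm{Id}-A^2)^{-1}\Pi\big).
$$
Let $\mathsf N$ be the operator that multiplies the $j$th Hermite polynomial by $j$. Since $\rho^{2j}/(1-\rho^{2j})\le1/(j\varepsilon)$, we obtain
$$
D(P\|Q)\le\frac12\sum_{i\ge1}\log(1+\lambda_i/\varepsilon),\tag{11}
$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\Pi\mathsf N^{-1}\Pi$.

To bound these eigenvalues, note that for centered $f$ the Hermite expansion gives
$$
\langle f,\mathsf N^{-1}f\rangle=\sup\{\langle f,g\rangle^2:g\text{ a polynomial},\ \|g'\|\le1\},
$$
with all norms taken in the Gaussian $L^2$ space. On $[-2,2]$, the Gaussian density is bounded above and below by positive constants. So any such $g$ oscillates by at most $C$ on this interval. A function $f\in V$ is centered and has support of measure at most $\ell$. Thus $|\langle f,g\rangle|\le C\sqrt\ell\,\|f\|$, and $\lambda_1\le C\ell$.

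Next, cut $[1,1+\ell]$ into $i$ equal intervals. Suppose that $f\in V$ has Gaussian integral zero on each of them. By oddness, the same holds on their mirror images. Subtract from $g$ its average on each of these $2i$ intervals and apply the Poincaré inequality there. This gives $|\langle f,g\rangle|\le C(\ell/i)\|f\|$. We have imposed $i$ linear constraints, so the min–max principle gives $\lambda_{i+1}\le C\ell^2/i^2$.

Substitute both bounds into (11), and use $\sum_{i\ge1}\log(1+x^2/i^2)\le\pi x$ for $x\ge0$. ∎

**Proof of Theorem 4.** Put $z=h\varepsilon^{-1/4}$ and $J=J_{\mathcal F}(P,h)$.

*Lower bound.* We have $v(Q)\le\mathbb E_Q(X-R)^2$. With $D=D(P\|Q)$, Lemma 3 and the arithmetic–geometric mean inequality give
$$
D+\frac{h^2}{2v(Q)}\ge D+\frac{z^2}{1024\,(D+1/4)}\ge\frac z{16}-\frac14.
$$
So $J\ge z/32$ when $z\ge8$. Proposition 4 gives $J\ge h^2/2$ and $J\ge\frac12\log(1+h^2/\varepsilon)$. When $1\le z<8$, we have $h^2\ge\varepsilon$, and hence $J\ge\frac12\log2\ge\lfloor z\rfloor/32$. Thus $J$ is at least a constant multiple of each of the three terms of $\Psi$.

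*Upper bound.* If $h^2\le\varepsilon$, the choice $Q=P$ gives $J\le h^2/(2\varepsilon)\le\log(1+h^2/\varepsilon)$. Otherwise $\Psi\ge\log2$, and we use Lemma 4 in the form
$$
J\le C\Big\{\log\Big(1+\frac\ell\varepsilon\Big)+\frac\ell{\sqrt\varepsilon}+\frac{h^2}\ell\Big\},\qquad\ell=\min\{h^2,\ h\varepsilon^{1/4},\ 1\}.
$$
The first term is at most $\log(1+h^2/\varepsilon)$. The sum of the other two is bounded as follows.

- If $h^2\le\varepsilon^{1/2}$, then $\ell=h^2$ and the sum is at most $2$.
- If $\varepsilon^{1/2}<h^2\le\varepsilon^{-1/2}$, then $\ell=h\varepsilon^{1/4}$ and the sum equals $2z\le4\lfloor z\rfloor$.
- If $h^2>\varepsilon^{-1/2}$, then $\ell=1$ and the sum is at most $2h^2$.

In every case, $J\le C\Psi$. ∎
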